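# A One-Visit Dichotomy for Distributed Regular Simple Path Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fan, Wang and Wu showed that regular reachability queries on an arbitrarily fragmented graph $G$ can be answered by visiting each site once, with network traffic quadratic in the number $n$ of boundary nodes. Their paths may repeat nodes. This paper determines, for node-labeled directed graphs and *every fixed regular expression* $R$, whether polynomial traffic remains possible in one visit when paths must be *simple*. The answer is given by two decidable closure rules. (1) If $R$ obeys both, a deterministic algorithm visits all sites once, in parallel, ships $n^{O(1)}$ bits, and responds in time polynomial in $n$ and the largest fragment. The exponents depend on $R$, and for traffic this is unavoidable. (2) If $R$ violates either rule, the optimal one-visit traffic is $2^{\Theta(n)}$ bits, even with randomization. (3) The lower bound holds for any number of visits if the first rule fails. If only the second fails, it holds for any number of visits once a fixed word is prefixed to $R$. All lower bounds are unconditional. The first rule alone makes centralized evaluation tractable. Hence there are polynomial-time queries for which every distributed algorithm ships $\Omega(|G|/\log|G|)$ bits on some graphs with only $O(\log|G|)$ boundary nodes.

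## 1. INTRODUCTION

Graphs that are too large or too sensitive to keep in one place are stored as fragments at different sites. Fan, Wang and Wu [6] asked three things of an algorithm that queries such a graph. It should visit each site once. Its traffic should depend on the query and the boundary of the fragmentation, not on the size of the graph. Its response time should be governed by the largest fragment. They pursued these guarantees by *partial evaluation*: all sites compute partial answers in parallel, and a coordinator assembles them.

Their regular reachability queries let a path pass through a node several times. They set simple paths aside, noting that the problem then becomes NP-complete [14]. Yet simple paths are often what is wanted. A chain of recommendations in which someone appears twice is rarely meaningful, and GQL and SQL/PGQ offer path modes that forbid repetition [5]. Moreover, many expressions are tractable [2], and running time says little about traffic. For which expressions can the guarantees be kept?

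The difficulty is that the routes through a fragment now compete for its internal nodes. A site cannot report each route separately, and there are exponentially many combinations that the other sites might need.

**Example 1:** In a recommendation network, let $a$ and $b$ be two job titles. Consider chains of distinct people whose titles match

$$R_1=a^+(ba)^*b^+,\qquad R_2=a^+(ba)^+b^+,\qquad R_3=baba^*,\qquad R_4=a^*ba^*.$$

On one machine, $R_4$ is NP-complete and the others take polynomial time [2]. One might expect the same division on distributed graphs. We show that $R_1$ and $R_3$ do admit one visit with polynomial traffic, and that $R_4$ needs exponential traffic however often the sites are visited. But $R_2$, which differs from $R_1$ in one symbol, needs exponential traffic in one visit. With a suitable fixed prefix, it needs exponential traffic for any number of visits. □

**Contributions.** We classify all fixed regular expressions over node-labeled directed graphs.

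(1) We define *erasable* expressions by two closure rules (Section 2). The first is the tractability condition of [2]. The second is specific to distributed evaluation.

(2) For every erasable expression we give a deterministic one-visit algorithm with polynomial traffic and response time, for any fragmentation (Sections 3 and 4). Each site describes a set of its own paths whose number is polynomial in the boundary size. These paths suffice whatever the other fragments contain.

(3) For every other expression, the optimal one-visit traffic is exponential in the boundary size (Section 5). The lower bound needs only two fragments and allows randomization and unlimited computation.

(4) Extra visits rescue no class of expressions that is closed under prefixing labels. If all its members admit polynomial traffic, they all do so in one visit (Section 5).

**Related Work.** Earlier work falls into three groups.

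*Distributed query evaluation.* Partial evaluation with traffic guarantees was developed for XPath on trees [3] and for reachability on graphs [6]. Suciu [16] bounded the traffic of regular path queries by the square of the number of cross edges. Impossibility results are known for graph simulation [7]. None of these treats simple paths.

*Simple paths and trails.* Mendelzon and Wood [14] initiated the study of regular simple paths. Bagan, Bonifati and Groz [2] classified their centralized data complexity, and Martens, Niewerth and Trautner [13] did the same for trails. We borrow from [2] the division of a path into a few pinned nodes and long gaps, and Lemma 2 adapts their analysis of automaton components. Their Example 4 shows that loops cannot always be removed one after another. That phenomenon is harmless for running time, but it underlies our second rule. Their algorithm enumerates tuples of arbitrary nodes, so it does not bound traffic in terms of the boundary.

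*Techniques.* We use important separators [4]. Counting them over all sets of targets, as Lemma 6 does, is studied in [1]. Keeping a linear basis of candidates is familiar from kernelization [9, 11]. The lower bounds use the switch of Fortune, Hopcroft and Wyllie [8] and ladder gadgets in the style of [15].

## 2. DISTRIBUTED GRAPHS AND QUERIES

### 2.1 Distributed Graphs

**Graphs.** A graph $G=(V,E,\lambda)$ is directed, and $\lambda$ assigns each node a label from a finite alphabet. A *walk* $(v_0,\dots,v_m)$ may repeat nodes, and a *path* may not. The *interior* of a walk is $v_1,\dots,v_{m-1}$. As in [6], its *label* is $\lambda(v_1)\cdots\lambda(v_{m-1})$.

**Fragmentation.** The nodes are partitioned arbitrarily among sites. The *fragment* $F_i$ of site $i$ consists of its own nodes, their outgoing edges, and the heads of those edges with their labels. An edge between different sites is a *cross edge*, and its head is a *boundary node*. We write $V_f$ for the set of boundary nodes, which are numbered consecutively, and $F_m$ for the largest fragment. Let $n=|V_f|+2$, counting the two query nodes as well.

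### 2.2 Queries and Partial Evaluation

A *regular simple path query* $\mathsf{q_{sp}}(s,t,R)$, with $s\ne t$, asks whether some path from $s$ to $t$ has its label in the language $L$ of $R$. Such a path is a *solution*. The expression is fixed, and all constants may depend on it.

A *coordinator* knows the query, the cross edges and the sites of $s$ and $t$, but stores no fragment. A *visit* is a message from the coordinator to a site, followed by a reply. A *one-visit algorithm* makes a single round of visits in parallel, as in [6]. *Traffic* is the worst-case number of bits sent, apart from the query itself. Randomized algorithms may share random bits and err with probability $1/3$.

### 2.3 Erasable Expressions

Let $Q$ be the set of states of the minimal complete DFA for $L$, and let $q\cdot w$ be the state reached from $q$ on $w$. A *component* is a strongly connected component of this DFA.

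Write $w\equiv w'$ if the two words act identically on $Q$. Write $w\sqsubseteq w'$ if $uwu'\in L$ implies $uw'u'\in L$ for all $u,u'$. A nonempty word $e$ is *idempotent* if $ee\equiv e$. Every nonempty word has an idempotent power.

We call $R$ *erasable* if the following hold for all idempotents $e,f,g$.

**Rule 1.** If $e$ and $f$ end with the same letter, then $evf\sqsubseteq ef$ for every word $v$.

**Rule 2.** If $e$ and $f$ end with the same letter, $p$ is a nonempty prefix of $f$, and $p$ and $g$ end with the same letter, then $efpg\sqsubseteq epg$.

Rule 1 deletes everything between two loops. Rule 2 cuts a loop down to a short remnant when it lies between two other loops. Both rules are decidable: writing $f=pr$, they involve only the last letters of finitely many words and their actions on $Q$. Rule 1 is a form of the condition under which centralized evaluation on node-labeled graphs is in NL rather than NP-complete [2].

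**Example 2:** Call a language *loop-closed* if it is preserved by replacing a factor $cvc$ with $c$, for any letter $c$. If $L_0$ is loop-closed and $K,K'$ are finite, then $KL_0K'$ obeys both rules. Indeed, after the idempotents are replaced with high powers, each rule becomes such a replacement inside the $L_0$ part. Hence $R_1$ and $R_3$ are erasable.

Expression $R_4$ violates Rule 1 with $e=f=a$ and $v=b$. Expression $R_2$ violates Rule 2 with $p=b$ and with $e,f,g$ powers of $a,ba,b$. It obeys Rule 1, since the shortened word matches $R_1$ and still contains $ba$: if neither $ee$ nor $ff$ contains $ba$, then $evf$ is a power of a single letter. □

Our main result combines Theorem 5, Theorem 10 and Proposition 13(a).

**Theorem 1:** *Fix a regular expression $R$, and consider $\mathsf{q_{sp}}(s,t,R)$ on arbitrarily fragmented node-labeled directed graphs. If $R$ is erasable, one visit and $n^{O(1)}$ traffic suffice. Otherwise the optimal one-visit traffic is $2^{\Theta(n)}$, for deterministic and randomized algorithms alike.* □

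## 3. SHORTCUTS AND DETOURS

In Sections 3 and 4, $R$ is erasable. We first identify changes that keep the label of a walk in $L$.

By Ramsey's theorem there is a constant $N\ge2$ such that every word of length $N$ has an idempotent factor. Consider a walk $(v_0,\dots,v_m)$ with label $a_1\cdots a_{m-1}\in L$. Let $q_i$ be the state after $a_1\cdots a_i$.

- Position $i$, $0<i<m$, is *stable* if $q_{i-1}$ and $q_i$ lie in one component, called its *color*. All other positions, including $0$ and $m$, are *unstable*.
- A position is *free* if all positions within distance $N$ are stable. Otherwise it and its node are *pinned*.
- A *gap* is a maximal interval of free positions. It has a single color.

There are at most $k=(|Q|+1)(2N+1)$ pinned positions, and at most $k$ gaps. For a component $C$, let $G_C$ consist of the edges $(v,v')$ such that $\lambda(v)\lambda(v')$ labels two consecutive transitions inside $C$.

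**Lemma 2:** *(a) Let $ab$ label two consecutive transitions inside $C$. If an $a$-transition inside $C$ enters $q$, then $q\cdot b\in C$.*

*(b) Let $i<h$ lie in one gap of color $C$. Replacing $(v_i,\dots,v_h)$ with any walk of $G_C$ with the same ends keeps the label in $L$. The new positions join that gap, and all other positions keep their status and color.*

**Proof:** Let $L_q$ be the language accepted from $q$.

(a) Let $q'$ be the state between the two given transitions. Choose an idempotent $e$ that ends with $a$ and fixes $q$. Choose an idempotent $f$ that begins with $b$, ends with $a$ and fixes $q'$. Take $v,v'$ with $q\cdot v=q'$ and $q'\cdot v'=q$. From $evf\sqsubseteq ef$ we get $L_{q'}\subseteq L_{q\cdot f}$. From $fv'f\sqsubseteq ff$ we get the converse. By minimality $q\cdot f=q'$, so $q\cdot b\in C$.

(b) By (a), the run stays in $C$ along the new walk and the next $N$ letters. These letters contain an idempotent $e$. The states $r,r'$ of the old and new runs after $e$ lie in $C$ and are fixed by $e$. If $r\cdot v=r'$, then $eve\sqsubseteq ee$ gives $L_{r'}\subseteq L_r$. By symmetry $r=r'$, and the runs agree from there on. □

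The next lemma removes several loops at once. It is the only place where the upper bound uses Rule 2.

**Lemma 3:** *Let $i_1<j_1<\dots<i_r<j_r$ be free positions with $a_{i_h}=a_{j_h}$ for all $h$. Call an interval $[j_h,i_{h+1}]$ thin if $i_{h+1}-j_h<N$. If no two consecutive such intervals are thin, then deleting the positions in every $(i_h,j_h]$ leaves a word of $L$.*

**Proof:** Write the label as $\pi_0d_1\pi_1\cdots d_r\pi_r$, where the $d_h$ are deleted. We choose idempotents $e_h,f_h$ that end with $a_{i_h}$ and fix $q_{i_h},q_{j_h}$, respectively. The choice of $f_h$ and $e_{h+1}$ depends on $\pi_h$. The words $f_0$ and $e_{r+1}$ are empty.

Suppose that $|\pi_h|\ge N$, as holds for $\pi_0$ and $\pi_r$. If $h\ge1$, then $\pi_h$ has a prefix $we$, with $e$ idempotent, that is read inside the color of $j_h$. Choose $f_h$ to begin with $we$. Rule 1, applied to two copies of $e$, gives $f_h\pi_h\sqsubseteq\pi_h$. If $h<r$, then $\pi_h$ likewise has a suffix $e'w'$ read inside one component. Choosing $e_{h+1}$ to end with $e'w'$ gives $\pi_he_{h+1}\sqsubseteq\pi_h$. Thus

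$$f_h\pi_he_{h+1}\sqsubseteq\pi_h. \tag{1}$$

If $\pi_h$ is thin, it is read inside one component. Choose $f_h$ of the form $\pi_hw$, and put $e_{h+1}=wf_h\pi_h$. This word is idempotent and fixes $q_{i_{h+1}}$. Moreover $f_h\pi_he_{h+1}\equiv f_h\pi_h$.

Replacing every $d_h$ with $e_hd_hf_h$ keeps the word in $L$. Rule 1 then deletes every $d_h$. For each thin $\pi_h$, Rule 2 gives

$$e_hf_h\pi_he_{h+1}f_{h+1}\equiv e_hf_h\pi_hf_{h+1}\sqsubseteq e_h\pi_hf_{h+1}.$$

The words $e_h$ and $f_{h+1}$ are still present at this step, because the neighbors of $\pi_h$ are not thin. Finally, (1) removes the remaining idempotents. □

Let $\rho=(v_0,\dots,v_m)$ be a solution. A *detour* of $\rho$ is a walk $\gamma$ of $G_C$ from $v_i$ to $v_h$, $i<h$, that contains no pinned node of $\rho$. Here $C$ may be the color of any free position in $[i,h]$.

**Lemma 4:** *Erase closed subwalks of a detour $\gamma$ until it is a path. Let $\gamma'$ be its subpath from the last node $v_{i'}$ with $i'\le i$ to the next node $v_{h'}$ with $h'\ge h$. Then $\rho'=\rho[0,i']\,\gamma'\,\rho[h',m]$ is a solution.*

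**Proof:** By construction $\rho'$ is a path, and $i',h'$ are free. Take consecutive positions $j,j+1$ in $[i,h]$, one of which is free and has color $C$. By Lemma 2(a), the labels of all nodes of $\gamma'$ can be read inside $C$. Extend this word to a loop at $q_j$, and insert the loop after position $j$. The resulting word is in $L$. The inserted positions are free, and free positions stay free. Two deletions now yield the label of $\rho'$, so Lemma 3 applies with $r=2$. □

## 4. DISTRIBUTED EVALUATION OF ERASABLE QUERIES

**Theorem 5:** *For every fixed erasable $R$, a deterministic algorithm evaluates $\mathsf{q_{sp}}(s,t,R)$ on any fragmentation (a) with one visit, (b) with $n^{O(1)}$ traffic, and (c) with response time $|F_m|^{O(1)}+n^{O(1)}$.* □

We first construct small catalogues of paths (Section 4.1). We then give the algorithm (Section 4.2) and analyze it (Section 4.3).

### 4.1 Catalogues

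A site does not know which of its nodes will be pinned, and it cannot report new routes for every possibility. It can, however, prepare for all but a constant number of the routes needed.

**Lemma 6:** *Let $H$ be a digraph with at most $p$ designated sources and $p$ designated sinks, $p\ge2$. For fixed $k$, one can compute in polynomial time a catalogue of $p^{O(1)}$ source-to-sink paths with the following property.*

*Let $D$ be a set of at most $k$ nodes. Let $\pi_1,\dots,\pi_r$ be disjoint paths of $H-D$, where $\pi_i$ leads from a source $x_i$ to a sink $y_i$. Suppose that $H-D$ has no path from $x_i$ to $y_j$ for $i<j$. Then for all but $|D|(k+1)$ indices $i$, the catalogue has a path from $x_i$ to $y_i$ that avoids $D$.*

**Proof:** Let $\partial Z$ be the set of out-neighbors of $Z$ outside $Z$. A *region* of a source $x$ is a set $Z\ni x$ with $|\partial Z|\le k$, all of whose nodes are reachable from $x$ within $Z$. For a set $Y$ of sinks, it is *$Y$-maximal* if it is inclusion-maximal among the regions of $x$ disjoint from $Y$.

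We first show that a $Y$-maximal region $Z$ is $Y'$-maximal for some $Y'\subseteq Y$ of size at most $k(k+1)$. Consider $v\in\partial Z$. If $v\in Y$, put $v$ in $Y'$. Otherwise there are $k+1$ disjoint paths from $\partial(Z\cup\{v\})$ to $Y$ outside $Z\cup\{v\}$. If there were not, Menger's theorem would give a separator of size at most $k$, and hence a larger region disjoint from $Y$. Put the ends of these paths in $Y'$. Now any region that properly contains $Z$ contains some $v\in\partial Z$. If it avoided $Y'$, it would have an out-neighbor on each of the $k+1$ paths chosen for $v$, which is impossible.

An $x$–$y$ node separator is *important* if it is minimal and no separator of at most its size leaves a strictly larger set reachable from $x$. A digraph has at most $4^k$ important $x$–$y$ separators of size at most $k$ [4]. Add a node $y$ with edges from $Y'$. For a $Y'$-maximal $Z$, the set $\partial Z$ is such a separator, and it determines $Z$. Thus only $p^{O(1)}$ regions are maximal for some $Y$. They can be found by enumerating all sets of at most $k$ nodes.

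The catalogue contains one *default* path for each connected source–sink pair. It also contains, recursively to depth $k$, the catalogue of $H-Z-\partial Z$ for each maximal region $Z$.

We verify the property by induction on $|D|$. If all the default paths for $(x_i,y_i)$ avoid $D$, we are done. Otherwise let $i$ be the first index whose default path meets $D$. The nodes reachable from $x_i$ in $H-D$ form a region disjoint from $Y=\{y_j:j>i\}$. Extend it to a $Y$-maximal region $Z$. Then $Z\cup\partial Z$ contains a node of $D$.

Any $\pi_j$ with $j>i$ that meets $Z\cup\partial Z$ must meet $\partial Z$, so there are at most $k$ such paths. Give up these indices and $i$, and apply induction to the other later paths in $H-Z-\partial Z$. □

Let $X$ be a set of nodes of $F_i$ that includes its boundary nodes. Define $\mathsf{cat}(X)$ as follows. For each component $C$, take $F_i\cap G_C$. Split each node of $X$ into a source, which keeps its outgoing edges, and a sink, which keeps its incoming edges. Apply Lemma 6. Collect the resulting paths and all edges of $F_i$ between nodes of $X$, discarding those whose two ends are the same node of $G$.

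### 4.2 Distributed Query Evaluation Algorithm

Algorithm disSimple posts the query to the sites, runs procedure localEval at each of them, and assembles the replies.

**Partial evaluation.** Let $X_1=V_f\cup\{s,t\}$. Within its fragment, a site computes the following.

1. The catalogue $\mathcal P_1=\mathsf{cat}(X_1)$.
2. The set $X_2$, which consists of $X_1$ and all nodes within $N$ steps of an end along a path of $\mathcal P_1$.
3. The catalogue $\mathcal P_2=\mathsf{cat}(X_2)$. Put $\mathcal P=\mathcal P_1\cup\mathcal P_2$.
4. A larger family $\mathcal P_3$. For every component $C$, pair of nodes and set $D$ of at most $k$ nodes, fix a shortest path of $F_i\cap G_C$ between the pair whose interior avoids $X_2\cup D$, if one exists. Family $\mathcal P_3$ consists of the paths between $X_2$-nodes whose interior avoids $X_2$ and that are concatenations of at most $3k$ edges and fixed shortest paths.

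We use the same symbols for the unions over all sites. The sizes of $X_2$ and $\mathcal P$ are $n^{O(1)}$. The size of $\mathcal P_3$ at site $i$ is $|F_i|^{O(1)}$, so it must be pruned.

Put $c_0=1$, $c_j=2k+c_{j-1}k^2(k+1)$ for $j=1,2$, and $c=(2N+3)(c_2+2c_1+2k)$. A *bundle* is a sequence of at most $c$ paths of the site from $\mathcal P\cup\mathcal P_3$, with pairwise disjoint interiors, each given a starting state.

The *effect* of a path is the action of its label on $Q$. A *guard* of a bundle is a node of a member that lies within $N$ steps of an end of that member, or of a position where the member's run changes component. A bundle has at most $ck$ guards. A *chord* is a walk in $F_i$ from one member to another that contains no guard and no $X_1$-node.

The *type* of a bundle records:

- the ends, starting state and effect of each member;
- for each member, whether it is in $\mathcal P$, and if so which path it is;
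- for each ordered pair of members, component $C$ and number $g\le N$, whether $G_C$ has a chord from the first to the second with exactly $g$ occurrences of $X_2$-nodes.

There are $n^{O(1)}$ types. Introduce a variable $\xi_\pi$ for each path $\pi\in\mathcal P$ of the site, and associate with a bundle $B$ the polynomial

$$\varphi_B(\xi)=\prod_{z\text{ a guard of }B,\ z\notin X_2}\Big(1-\sum_{\pi\ni z}\xi_\pi\Big).$$

Its degree is at most $ck$. For each type, the site *retains* bundles whose polynomials form a basis, over the rationals, of the span of the polynomials of that type. It thus retains $n^{O(1)}$ bundles.

A path is *listed* if it is in $\mathcal P$ or in a retained bundle. The partial answer contains:

- the labels of the site's $X_2$-nodes;
- for each listed path, its ends, effect and $X_2$-nodes, its membership in $\mathcal P_1$ and $\mathcal P_2$, and the graphs $G_C$ that contain it;
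- for each two listed paths, whether they share a node outside $X_2$.

The paths themselves are not shipped.

**Assembling.** From the partial answers, the coordinator can test whether a given sequence of listed paths forms a solution.

It tries every sequence of at most $c$ listed paths. Where one path does not end at the start of the next, there is a *hole*. For each hole it tries every $j\in\{1,2\}$ and every component $C$. It fills the hole, by breadth-first search, with as few $\mathcal P_j$-paths of $G_C$ as possible. The filling may meet the chosen sequence only at the ends of the hole, and for $j=2$ it must avoid $X_1$. The answer is true if some completed sequence passes the test.

### 4.3 Correctness and Complexity

A positive answer is always right. Suppose, then, that a solution exists. We choose one by three successive minimizations.

Put $X_0=\emptyset$ and $X_3=V$. A solution is its own *wild 0-piece*. For $j=1,2$, its *$j$-pieces* are obtained by cutting its wild $(j-1)$-pieces at their $X_j$-nodes. Each $j$-piece lies in the fragment of its first node. Some $j$-pieces will in turn be declared wild.

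- $\mathcal S_1$ consists of the solutions with the fewest $X_1$-nodes.
- For $j=1,2$, consider the members of $\mathcal S_j$ together with a declaration of at most $c_j$ wild $j$-pieces, such that all other $j$-pieces are in $\mathcal P_j$. Then $\mathcal S_{j+1}$ consists of those with the fewest $X_{j+1}$-nodes.

A solution that is changed only inside wild pieces inherits its declarations.

**Lemma 7:** *Let $\rho\in\mathcal S_j$, where $j\in\{1,2,3\}$. Let $\gamma$ be a detour from $v_i$ to $v_h$, where $i$ and $h$ lie on one wild $(j-1)$-piece and the interior of $\gamma$ avoids $X_{j-1}$.*

*(a) The interior of $\gamma$ has at least as many occurrences of $X_j$-nodes as the interior of $\rho[i,h]$.*

*(b) If equality holds and $\gamma$ is a concatenation of paths with ends in $X_j$, then replacing $\rho[i,h]$ with $\gamma$ gives a member of $\mathcal S_j$.*

**Proof:** Take $\rho'$ from Lemma 4. We claim, for $r=0,\dots,j-1$, that $\rho'$ differs from $\rho$ only inside a wild $r$-piece, and that $\rho'\in\mathcal S_r$ if $r\ge1$. This is trivial for $r=0$.

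If the claim holds for $r$, then $\rho'$ takes part in the minimization defining $\mathcal S_{r+1}$. It therefore has at least as many $X_{r+1}$-nodes as $\rho$. When $r+1<j$, the detour contributes no such node, so none lies strictly between $i'$ and $h'$. This proves the claim for $r+1$. When $r+1=j$, we obtain (a).

For (b), every nontrivial closed subwalk of $\gamma$ has a joint of the concatenation strictly inside it. Erasing it loses an occurrence of an $X_j$-node. If $i'<i$ or $h'>h$, then $v_i$ or $v_h$ is lost. Either event would leave $\rho'$ with fewer $X_j$-nodes than $\rho$. Hence $\gamma'=\gamma$, and $\rho'$ is the stated replacement. □

**Lemma 8:** *Some member of $\mathcal S_3$ has all its wild 2-pieces in $\mathcal P_3$.*

**Proof:** Clearly $\mathcal S_1\ne\emptyset$. Let $\rho\in\mathcal S_j$ with $j\in\{1,2\}$. At most $2k$ of its $j$-pieces contain a pinned position. Group the others by wild $(j-1)$-piece, gap and site.

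In the split graph for that site and color, the pieces of a group are disjoint. They avoid the set $D$ of pinned nodes of the site outside $X_j$. By Lemma 7(a), no path avoiding $D$ leads from the start of one piece to the end of a later one. Lemma 6 therefore supplies substitutes in $\mathcal P_j$ that avoid $D$. Summing over sites, at most $k(k+1)$ pieces lack a substitute for each gap and wild $(j-1)$-piece.

Make the substitutions one at a time. By Lemma 7(b) the solution stays in $\mathcal S_j$. By Lemma 2(b) its pinned nodes and the colors of its gaps are unchanged. Declare the remaining pieces wild. There are at most $c_j$ of them, so $\mathcal S_{j+1}\neq\emptyset$.

Now take $\rho\in\mathcal S_3$. Replace each nontrivial intersection of a gap and a wild 2-piece with the fixed shortest path that avoids the pinned nodes. Lemmas 7 and 2(b) again apply, with $j=3$. Each wild 2-piece then consists of at most $k$ fixed shortest paths and $2k$ edges. □

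Fix $\rho$ as in Lemma 8. Its *parts* are its non-wild 1-pieces and all its 2-pieces. A part is a *seed* if it is wild, contains an unstable position, or is first or last in a wild 1-piece. A part is *special* if it is at most $N+1$ places from a seed, and *ordinary* otherwise.

There are at most $c$ special parts. Every position on an ordinary part is more than $N$ steps from every seed, so it is free. At each site the special parts, with their states on $\rho$, form a bundle. Every pinned node of the site outside $X_1$ is a guard of this bundle.

**Lemma 9:** *These bundles can be replaced with retained bundles of the same types so that the result is in $\mathcal S_2$. Positions on ordinary parts stay free and keep their colors.*

**Proof:** At a site with bundle $B$, let $\xi$ be the indicator vector of the ordinary parts. Then $\varphi_B(\xi)=1$. Hence some retained $B'$ of the same type has $\varphi_{B'}(\xi)\ne0$. Each sum in $\varphi_{B'}(\xi)$ is 0 or 1, so no guard of $B'$ outside $X_2$ lies on an ordinary part.

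Substitute $B'$ for $B$ at every site, and call the resulting walk $\rho^*$. Only wild parts change. Their ends and effects are preserved, so the label of $\rho^*$ is in $L$ and the claim about ordinary parts holds. The walk has the same $X_2$-nodes as $\rho$, each occurring once. It remains to show that $\rho^*$ is a path.

A repeated node lies outside $X_2$ and occurs exactly twice. It has a *new* position inside a substituted part and an *old* position inside an ordinary part. It is not a guard, so both positions are free.

Traverse $\rho^*$, jumping from each node to its last occurrence. This gives a path, obtained by deletions $(i_h,j_h]$ as in Lemma 3. Each pair $i_h,j_h$ consists of one new and one old position.

*Every thin interval has two new ends.* New and old positions are more than $N$ apart. So suppose that a thin interval $\gamma=\rho^*[j_h,i_{h+1}]$ has two old ends. It is too short to cross a run of special parts. It therefore lies on ordinary parts, touches no special part of $\rho$, and has a single color $C$.

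Moreover, $\gamma$ contains no $X_1$-node. Otherwise its first node would be within $N$ steps of the end of its 1-piece. If that piece is not wild, this puts a repeated node in $X_2$. If it is wild, this puts an ordinary position within $N$ steps of a seed. Both are impossible.

Thus $\gamma$ stays at one site. The positions $i_h$ and $j_{h+1}$ are new, so $\gamma$ is a chord of that site's bundle $B'$, from a member that precedes $\gamma$ to one that follows it. Let $g\le N$ be its number of $X_2$-nodes.

Since $B$ has the same type, it has a chord $\tilde\gamma$ in $G_C$ between the corresponding members, with $g$ occurrences of $X_2$-nodes. This chord contains no pinned node of $\rho$, and $\rho$ has a free position of color $C$ between its ends. So $\tilde\gamma$ is a detour of $\rho$.

By Lemma 7(a) with $j=1$, the ends of $\tilde\gamma$ lie on one 1-piece. That piece contains a wild 2-piece, so it is wild. By Lemma 7(a) with $j=2$, the path $\rho$ has at most $g$ nodes of $X_2$ between these ends. But it has the $g$ such nodes of $\gamma$, and also the last node of the earlier member. This contradiction proves the claim.

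Two consecutive thin intervals would make both positions of one deletion new. So there are none, and by Lemma 3 the shortened path is a solution.

Suppose that something was deleted. Each deletion removes a joint between parts, which is an $X_2$-node. No $X_1$-node is removed, because $\rho\in\mathcal S_1$. Each deletion therefore lies inside one 1-piece, which contains a new position and so is wild. The shortened solution inherits the declaration of wild 1-pieces and has fewer $X_2$-nodes, contradicting $\rho\in\mathcal S_2$. Hence $\rho^*$ is a path, and it belongs to $\mathcal S_2$. □

**Correctness.** All special parts of $\rho^*$ are listed, so the coordinator tries their sequence. Each maximal run of ordinary parts lies in one gap. It consists either of 1-pieces in $\mathcal P_1$, or of 2-pieces in $\mathcal P_2$ strictly inside one wild 1-piece.

Consider the trial with the right $j$ and $C$ for every hole. Each computed filling avoids the pinned nodes and has no more $X_j$-nodes than the run it replaces. Substitute the fillings one at a time, taking those with $j=2$ first. By Lemmas 7 and 2(b), the solution stays in $\mathcal S_2$ during those substitutions, and in $\mathcal S_1$ during the rest. The completed sequence thus passes the test.

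**Complexity.**

*The number of visits.* A site is visited once. Only the at most $n$ sites that own an $X_1$-node need to take part.

*Total network traffic.* Each site describes $n^{O(1)}$ paths and their pairwise intersections, naming $X_2$-nodes by their indices. The total is $n^{O(1)}$ bits.

*Computational cost.* Site $i$ examines $|F_i|^{O(1)}$ bundles. Their types are found by graph search, and the bases by Gaussian elimination. The coordinator makes $n^{O(1)}$ trials, each in $n^{O(1)}$ time.

This proves Theorem 5.

## 5. LOWER BOUNDS ON NETWORK TRAFFIC

**Theorem 10:** *Fix $R$. In each case below, for every $\ell$, randomized algorithms need $\Omega(2^\ell)$ traffic on graphs with two fragments, $O(\ell)$ boundary nodes and size $O(\ell2^\ell)$.*

*(a) Rule 1 fails, the expression is $R$, and visits are unrestricted.*

*(b) Only Rule 2 fails, the expression is $R$, and there is one visit.*

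*(c) Only Rule 2 fails, the expression is $wR$, and visits are unrestricted. Here $w$ is a word that depends only on $R$ and uses one new label.* □

We use two standard facts about a universe of size $M$, for randomized protocols with error $1/3$. Deciding whether Alice's set $\mathcal A$ meets Bob's set $\mathcal B$ takes $\Omega(M)$ bits, with any number of rounds [10]. Deciding whether Bob's element lies in $\mathcal A$ takes $\Omega(M)$ bits if only Alice speaks [12]. We may assume that the sets are nonempty.

Our universe is $\{0,1\}^\ell$. Alice and Bob build one fragment each, and Bob simulates the coordinator. All connections between the fragments pass through fixed port nodes, so the cross edges do not depend on the inputs.

For a word $x$ ending with $\lambda(v)$, an *$x$-link* to $v$ is a path through fresh nodes whose labels, followed by $\lambda(v)$, spell $x$. In a link to $t$, the fresh nodes spell all of $x$.

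### 5.1 Failure of Rule 1

**From queries to disjoint paths.** Choose a violation $uevfu'\in L$, $uefu'\notin L$, with $e=f$ if possible. Then $exf\sqsubseteq ef$ for all $x\in\{e,f\}^*$. This is immediate if $e=f$. Otherwise $eye\sqsubseteq e$ for all $y$, and we apply this to the first and last copies of $e$ in $ex$.

Given a digraph with terminals $s_1,t_1,s_2,t_2$, label its nodes with the last letter of $e$. Replace each edge with an $e$-link and an $f$-link. Add a $ue$-link from $s$ to $s_1$, a $vf$-link from $t_1$ to $s_2$, and an $fu'$-link from $t_2$ to $t$.

A path that omits the $vf$-link has its label outside $L$. Conversely, $ue\,e^*vf\,f^*fu'\subseteq L$. So a solution exists exactly when there are disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**Switches.** Following [8], take an acyclic graph with a source, a sink and $r$ disjoint *forbidden pairs* of edges. Add nodes $A_0,\dots,A_r$ and $B_0,\dots,B_r$, and an edge from $B_r$ to the source. Replace the $i$-th pair $(o,d),(o',d')$ with six private nodes and these edges:

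$$\begin{array}{ll}A_i\to y\to x\to A_{i-1},&A_i\to y'\to x'\to A_{i-1},\\ B_{i-1}\to x'\to z\to B_i,&B_{i-1}\to x\to z'\to B_i,\\ o\to z\to y\to d,&o'\to z'\to y'\to d'.\end{array}$$

Consider disjoint paths from $A_r$ to $A_0$ and from $B_0$ to the sink. Inductively, the first contains $A_{i-1}$ and the second contains $B_{i-1}$. By symmetry, let the first arrive from $x$. The second must continue to $x'$ and then $z$. So the first reached $x$ from $y$. This forces the second on to $B_i$, and the first to have come from $A_i$. Only the passage from $o'$ to $d'$ remains free.

The symmetric routing frees the other passage instead. Hence the two paths exist exactly when some source-to-sink path uses at most one edge of each forbidden pair.

**The instance.** A source-to-sink path first chooses one of Alice's parallel lanes, one for each $\alpha\in\mathcal A$, each with $\ell$ edges. It next chooses one of Bob's lanes $\beta\in\mathcal B$. It then passes $\ell$ stages. In stage $j$ it chooses a bit $\tau$, and traverses Alice's track $(j,\tau)$ followed by Bob's track $(j,\tau)$. Tracks are paths with fixed ends.

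Pair the $j$-th edge of lane $\alpha$ with a private edge of Alice's track $(j,1-\alpha_j)$, and do likewise for Bob. Stage $j$ can then be passed exactly when $\alpha_j=\beta_j$. So a solution exists exactly when $\mathcal A\cap\mathcal B\neq\emptyset$.

Each switch belongs to one party. Numbering Alice's switches first leaves $O(\ell)$ cross edges. This proves Theorem 10(a).

### 5.2 Failure of Rule 2

Now let Rule 1 hold, and fix a violation of Rule 2:

$$uefpgu'\in L,\qquad uepgu'\notin L.$$

Squaring $f$ if necessary, write $f=pr$ with $r$ nonempty. Let $a$ be the last letter of $e,f,r$, and let $b$ be the last letter of $p,g$.

**Mazes.** A *maze* consists of an acyclic digraph $K$ with nodes $\mathit{in}$ and $\mathit{out}$, and a digraph $\Lambda$ on some of the other nodes of $K$, called *gates*. Two gates are named $\mathit{first}$ and $\mathit{last}$. A node is *active* if it is reachable from $\mathit{in}$ in $K$.

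The maze is *proper* if $K$ has exactly one path from $\mathit{in}$ to $\mathit{out}$, and that path contains every active gate. It is *open* if $\Lambda$ has a path from $\mathit{first}$ to $\mathit{last}$ consisting of inactive gates.

To turn a maze into a graph, put $|Q|$ copies in series. Join $\mathit{out}$ to the next $\mathit{in}$ by a $K$-edge, and $\mathit{last}$ to the next $\mathit{first}$ by a $\Lambda$-edge. For each node $v$ create $v^+$, labeled $a$, and $v^-$, labeled $b$. Add the following links, where the four names refer to the ends of the whole series.

| link | from | to | for |
|---|---|---|---|
| $ue$ | $s$ | $\mathit{in}^+$ | |
| $e$ | $v^+$ | $z^+$ | each edge $(v,z)$ of $K$ |
| $f$ | $\mathit{out}^+$ | $\mathit{first}^+$ | |
| $p$ | $v^+$ | $v^-$ | each gate $v$ |
| $r$ | $v^-$ | $z^+$ | each edge $(v,z)$ of $\Lambda$ |
| $rp$ | $\mathit{last}^-$ | $\mathit{out}^-$ | |
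| $g$ | $z^-$ | $v^-$ | each edge $(v,z)$ of $K$ |
| $gu'$ | $\mathit{in}^-$ | $t$ | |

**Lemma 11:** *The graph of a proper maze has a solution if and only if the maze is open.*

**Proof:** Let $P$ be the unique $K$-path through the series. If the maze is open, follow $P$ on positive nodes, cross $\Lambda$ by inactive gates, and follow $P$ backward on negative nodes. The label is equivalent to $uefpgu'$.

Conversely, take a solution. A maximal run of positive nodes joined by $e$-links follows $K$ and ends at a gate or at $\mathit{out}$. A maximal run of negative nodes joined by $g$-links follows $K$ backward and begins at a gate or at $\mathit{out}$. So the first run follows $P$ to some $v$, and the last run follows $P$ back from some $v'$.

If $v'$ preceded $v$, the positive copy of $v'$ would be left by both an $e$-link and a $p$-link. Symmetrically, $v$ cannot precede $v'$. If $v=v'$ were a gate, the label would be equivalent to $uepgu'$. Hence $v=v'=\mathit{out}$.

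These two runs use both signs of $\mathit{out}$ and of every active gate. Any other run containing an active node would have to end or begin at one of those nodes. So all other runs are inactive. The $K$-edges between copies join active nodes, so the solution crosses each copy from its $\mathit{first}^+$ to its $\mathit{last}^-$.

The DFA changes component fewer than $|Q|$ times, so it does not do so anywhere on one of these crossings. We show that this crossing uses no $e$-link and no $g$-link. It then follows $\Lambda$, and the maze is open.

If it uses an $e$-link, a factor $ep$ is read inside one component. Directly after this factor, insert an idempotent loop $h$ that ends with $ep$. By Rule 1, delete everything between $h$ and the final $g$. The word now has the form $ue\,x\,epgu'$. Rule 1 gives $uepgu'\in L$, a contradiction.

If it uses a $g$-link, a factor $apg$ is read inside one component. After this $a$, insert an idempotent loop $h$ that begins with $pg$ and ends with $a$. By Rule 1, delete everything between the initial $e$ and $h$. The word now has the form $uepg\,x\,gu'$, with the same contradiction. □

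**Proof of Theorem 10(b).** For each $\alpha\in\mathcal A$, Alice creates gates and a $\Lambda$-path

$$\mathit{first},(\alpha,1),\dots,(\alpha,\ell),\mathit{last}.$$

For each $j$ and bit $\tau$, she strings the gates $(\alpha,j)$ with $\alpha_j=\tau$ on a $K$-path, called track $(j,\tau)$. Its two ends are joined to ports of Bob.

Bob holds $\beta$. Using his ports, he chains together $\mathit{in}$, the tracks $(j,1-\beta_j)$ for $j=1,\dots,\ell$, and $\mathit{out}$. The maze is proper, and $(\alpha,j)$ is inactive exactly when $\alpha_j=\beta_j$. So the maze is open exactly when $\beta\in\mathcal A$. With one visit, Alice's reply does not depend on $\beta$, and it must have $\Omega(2^\ell)$ bits. □

**Proof of Theorem 10(c).** Here the prefix of the path selects a string from each party's set.

For an ordering $\alpha^1,\dots,\alpha^m$ of $\mathcal A$, a *ladder* has two directed chains. The upper chain lists, for $i=1,\dots,m$, a node $h_i$, a *blocker* $o_i$, and $\ell$ gates belonging to $\alpha^i$. The lower chain lists, for each $i$, a blocker $o'_i$ and a node $h'_i$. There are rungs $h_i\to h'_i$.

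Deleting $o_i$ and $o'_i$ leaves exactly one path from $h_1$ to $h'_m$. The gates reachable from $h_1$ are those of $\alpha^1,\dots,\alpha^{i-1}$, and all lie on that path.

Let $K$ consist of four ladders in series: two for $\mathcal A$, in opposite orders, and two such for $\mathcal B$. Deleting the blockers of one $\alpha$ and one $\beta$ makes the maze proper. All gates of $\alpha$ and $\beta$ are inactive. Every other string has all its gates in one of its two ladders active.

Graph $\Lambda$ has junction gates $J_0=\mathit{first},J_1,\dots,J_\ell=\mathit{last}$ and $J_{j,\tau}$, all isolated in $K$. For each $\alpha'\in\mathcal A$ and each $j$, it has a path from $J_{j-1}$ to $J_{j,\alpha'_j}$ through the $j$-th gates of $\alpha'$ in both ladders. For each $\beta'\in\mathcal B$ it has a similar path from $J_{j,\beta'_j}$ to $J_j$. A junction used by both parties is split into two gates joined by a $\Lambda$-edge. After the deletions, the maze is open exactly when $\alpha=\beta$.

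Build the graph without deleting anything, and let $\#$ be a new label. Each string has $4|Q|$ blockers over all copies. Give each party a start hub and an end hub, labeled $\#$. For each of its strings, add a path between the hubs that visits $o^+$ and $o^-$ for every blocker $o$ of the string, separated by private $\#$-nodes.

Bob's end hub takes the former role of $s$. Add edges from a new $s$ to Alice's start hub, and from her end hub to Bob's start hub. Put

$$w=\big((\#a\#b)^{4|Q|}\#\big)^2.$$

Every signed blocker has just one child labeled $\#$. A path that reads $w$ therefore uses up precisely the blockers of one $\alpha$ and one $\beta$. The rest of a solution avoids $\#$-nodes. By Lemma 11, a solution for $wR$ exists exactly when $\mathcal A\cap\mathcal B\neq\emptyset$. The size is $O(\ell2^\ell)$, and there are $O(\ell)$ cross edges. □

Theorems 5, 10(a) and 10(c) give the following.

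**Corollary 12:** *Let a class of regular expressions be closed under prefixing any label, including a new one. The following are equivalent: every member admits $n^{O(1)}$ traffic with unrestricted visits; every member does so with one visit; every member is erasable.* □

**Remark.** In case (c), centralized evaluation of $wR$ takes polynomial time: enumerate the first $|w|$ nodes and apply [2]. Nevertheless, in the worst case any distributed algorithm ships $\Omega(|G|/\log|G|)$ bits across a boundary of $O(\log|G|)$ nodes.

### 5.3 Tightness

**Proposition 13:** *(a) Every fixed $R$ admits a deterministic one-visit algorithm with $2^{O(n)}$ traffic.*

*(b) For every fixed $d$, the erasable expression $((\#a)^{2d}\#)^2a^*$ needs $\Omega(n^d)$ traffic, even with randomization and unrestricted visits.*

**Proof:** (a) A *profile* is a pair of partial maps from $X_1$ to $Q$, describing departures and arrivals. It is *feasible* at a site if the fragment has paths that match the departures bijectively to the arrivals, have disjoint interiors avoiding $X_1$, and carry each departure state to its arrival state. A path here reads the labels of all its nodes except its first node and $t$. Each site reports which of the $(|Q|+1)^{2n}$ profiles are feasible.

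The coordinator looks for a set $W\subseteq X_1$ containing $s,t$ and an assignment of states to $W$, initial at $s$ and accepting at $t$. It also looks for one feasible profile per site that agrees with this assignment. The departures must partition $W\setminus\{t\}$, and the arrivals must partition $W\setminus\{s\}$.

A solution yields such a choice. Conversely, the paths witnessing such a choice form a solution and possibly some disjoint cycles, which can be ignored.

(b) The expression is erasable by Example 2. Let $\mathcal A,\mathcal B\subseteq\{1,\dots,m\}^d$. Extend each tuple $\alpha$ with the $d$ coordinates $m+1-\alpha_j$. Then $\beta\le\alpha$ holds coordinatewise exactly when $\alpha=\beta$.

For each of the $2d$ coordinates $j$, Alice has a chain through $h_1,\dots,h_m$ and Bob has one through $h'_1,\dots,h'_m$. All these nodes are labeled $a$, and there are cross edges $h_i\to h'_i$. Each $\alpha$ has a private $a$-labeled blocker on the stretch just after $h_{\alpha_j}$. Each $\beta$ has one on the stretch just before $h'_{\beta_j}$.

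Put these ladders in series, ending at $t$. Precede them with hubs and selection paths as in the proof of Theorem 10(c). Once $\alpha$ and $\beta$ are selected, ladder $j$ can be crossed exactly when $\beta_j\le\alpha_j$. This encodes disjointness on $m^d$ elements with $n=O(m)$. □

## 6. CONCLUSION

For regular simple path queries with a fixed expression on node-labeled directed graphs, two rules decide whether the guarantees of partial evaluation can be kept with polynomial traffic. Erasable expressions need one visit and polynomial traffic. All others need exponential traffic in one visit, including some that are tractable on a single machine.

Two questions remain open. First, we have not classified the traffic, with several visits, of an individual expression that violates only Rule 2, since Theorem 10(c) adds a prefix. Second, the exponents in Theorem 5 are large, and the algorithm has not been implemented. Proposition 13 rules out a uniform exponent for traffic, but much smaller ones may be attainable for the expressions used in practice.
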